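# Existence of pure Nash equilibria in concurrent games with a fixed ω-regular preference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the existence of pure Nash equilibria in concurrent deterministic games with explicit transition tables and unobserved actions. The number of players is part of the input, but their preferences have one fixed ω-regular type, with finitely many values and a neutral colour. We determine how far the polynomial-time algorithm of Bouyer, Brenguier, Markey and Ummels for Büchi objectives extends. The problem is in P if improving on a value means seeing infinitely many factors from a regular language, and it is NP-hard for every other type.

For nontrivial prefix-independent types, and for two larger families, we give a complete and effective classification. The problem is P-complete, NP-complete, PSPACE-complete, or equivalent to one intermediate problem: satisfiability with literals guarded by Streett games with logarithmically many pairs. These four degrees are distinct under a nondeterministic exponential time hypothesis. Parity objectives with priorities $\{1,2,3\}$ already have the intermediate degree.

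## 1. Introduction

Games on graphs model systems made of interacting components. When the components have separate goals, a basic question is whether they have a stable joint behaviour, that is, a Nash equilibrium. In turn-based games with ω-regular objectives the answer is always yes [CMJ04]. When players move simultaneously, a pure equilibrium may fail to exist, and its existence becomes an algorithmic problem.

Bouyer, Brenguier, Markey and Ummels [BBMU15] solved this problem with the *suspect game*, which tracks the players who may have caused an observed deviation. They showed that existence is P-complete for Büchi objectives, NP-complete for reachability, safety and co-Büchi objectives, and $\mathsf P^{\mathsf{NP}}_\parallel$-complete for parity objectives. These results treat one objective at a time. They do not say which other objectives admit the same upper bounds.

### Our contributions

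We fix a *type*, an ω-regular way of ranking infinite words of colours. Each player applies it to her own colouring of the states. We always assume that one colour, the blank, is neutral, like a state that belongs to no target set. We prove three results.

1. **The limit of the polynomial-time bound.** Existence is in P for *factor-Büchi* types and NP-hard for all other types.
2. **A classification.** Table 1 gives the complexity for every nontrivial type that is *live* (no finite prefix rules out a value) or *acyclic* (its residuals are partially ordered by reachability). Prefix-independent types have both properties. Reachability and safety of a target set are acyclic.
3. **An intermediate degree.** Assume that unsatisfiability of 3-CNF formulas with $n$ variables has no nondeterministic algorithm running in time $2^{o(n)}$. Then the problems in the third row are neither in NP nor coNP-hard.

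| Type | Existence problem | Examples |
|---|---|---|
| factor-Büchi | P-complete | Büchi; a fixed monotonic preorder on Büchi objectives; $\mathrm{Inf}\,aa$ |
| tame, one-pair, not factor-Büchi | NP-complete | reachability; safety; co-Büchi; parity $\{0,1,2\}$ |
| tame, not one-pair | equivalent to StreettSAT | parity $\{1,2,3\}$, or any larger fixed range |
| not tame | PSPACE-complete | $\mathrm{Fin}\,aa$ |

*Table 1. Nontrivial types that are live or acyclic. The terms are defined in Section 2.*

### Examples

Write $\mathrm{Inf}\,u$ if the factor $u$ occurs infinitely often once the blanks $\square$ are erased, and $\mathrm{Fin}\,u$ otherwise. Over $\{a,b,\square\}$, the objective $\mathrm{Inf}\,aa$ gives a problem in P, while its complement gives a PSPACE-complete one.

A parity objective asks that the least priority seen infinitely often be even. With priorities $\{0,1,2\}$ the problem is NP-complete. With $\{1,2,3\}$ it has the intermediate degree. The reason is that logarithmically many players can be suspected of one deviation, and punishing all of them means winning a Streett game with one pair per suspect.

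The boundary with PSPACE is sensitive to the alphabet. The objective $\mathrm{Inf}\,aa\Rightarrow\mathrm{Inf}\,bb$ gives an NP-complete problem over $\{a,b,\square\}$ and a PSPACE-complete one over $\{a,b,c,\square\}$ (Example 3.3).

### Related work

The closest work is [BBMU15]. From it we take the suspect game, the bound on the number of suspects, the refinement of strongly connected components, and the use of matching pennies and of parity-controlled transitions in reductions. Its *co-reducible* ordered Büchi objectives are the factor-Büchi types whose factors are single letters. Ummels [Umm08] studied constrained equilibria in turn-based games, and our encoding of satisfiability generalises his co-Büchi reduction. PSPACE-completeness of existence is known for turn-based games whose preference automata are part of the input [BGR25, BFGR26]. Our lower bounds use a fixed automaton.

The form of our question follows Schaefer [Sch78]. Our PSPACE reductions are in the tradition of Kozen's intersection problem [Koz77] and its versions for fixed monoids [FK18]. The lower bound for Streett games with few pairs is due to Calude et al. [CJKLS22], and we adapt the proof of Casares et al. [CPPST24].

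## 2. Definitions

### 2.1 Games and Nash equilibria

A *concurrent game* has finite sets $\mathrm{Stat}$ of states and $\mathrm{Agt}$ of players, and an initial state $s_0$. At each state, each player has a nonempty finite set of actions. A *move* $m$ at $s$ selects one action per player and leads to the state $\mathrm{Tab}(s,m)$. The input lists $\mathrm{Tab}(s,m)$ for every state and move, and $N$ denotes its length.

Strategies are pure and depend only on the sequence of visited states. Each player $A$ has a preorder $\precsim_A$ on plays. A strategy profile with outcome $\rho$ is a *Nash equilibrium* if, for every $A$, every outcome $\rho'$ of a unilateral deviation of $A$ satisfies $\rho'\precsim_A\rho$.

A *Streett game* is a turn-based game between Eve and Adam with pairs $(R_i,G_i)$ of vertex sets. Eve wins a play if, for each $i$, it visits $G_i$ infinitely often or $R_i$ finitely often. These games are determined, Adam needs only positional strategies, and deciding whether Eve wins is in coNP [EJ99]. With $n$ vertices and $k$ pairs they can be solved in time $k^{O(k)}n^{O(1)}$ [CJKLS22].

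### 2.2 Preference types

**Definition 2.1.** A *type* $T$ consists of a finite alphabet $C$ with a letter $\square$, a finite partially ordered set $V$, and a surjection $\mathrm{val}\colon C^\omega\to V$ such that:

- each $\mathrm{val}^{-1}(v)$ is ω-regular;
- $\mathrm{val}(x)$ depends only on the finite or infinite word obtained by erasing $\square$ from $x$.

The type is *nontrivial* if $|V|\ge2$. In a *game of type $T$*, each player $A$ has a colouring $c_A\colon\mathrm{Stat}\to C$, and $\rho\precsim_A\rho'$ means $\mathrm{val}(c_A(\rho))\le\mathrm{val}(c_A(\rho'))$.

Single objectives are the case $V=\{0<1\}$.

A *residual* is a function $x\mapsto\mathrm{val}(ux)$ with $u\in C^*$. The residuals form a finite set $Q$, on which words act by $(q\cdot u)(x)=q(ux)$. We put
$$B_q=\{a\in C\mid q\cdot a=q\},\qquad D_v=\{x\in C^\omega\mid\mathrm{val}(x)\le v\}.$$

A *graph over $B\subseteq C$* is a finite strongly connected directed multigraph with at least one edge, whose edges are coloured in $B$. We apply functions on words to paths through their colours. An infinite path is *fair* if it takes every edge infinitely often. It is *rich* if it contains every finite path as a factor, necessarily infinitely often.

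**Definition 2.2.** A type is:

- *prefix-independent* if $|Q|=1$;
- *live* if every residual maps onto $V$;
- *acyclic* if no two distinct residuals are reachable from each other;
- *tame* if it is acyclic and $q(\pi)\le q(\pi')$ for every residual $q$, every graph over $B_q$, every fair path $\pi$ and every rich path $\pi'$ of that graph;
- *one-pair* if every $D_v$ is recognised by a deterministic Rabin automaton with one pair;
- *factor-Büchi* if for every $v$ there is a regular $K_v\subseteq C^+$ with $C^\omega\setminus D_v=(C^*K_v)^\omega$.

If the value depends only on the colours seen infinitely often, the type is tame, since fair and rich paths repeat the same colours.

### 2.3 Decision problems

The problem $\mathrm{NE}(T)$ asks whether a given game of type $T$ has a Nash equilibrium.

An instance of StreettSAT of length $n$ is a CNF formula in which some literal occurrences carry a Streett game with at most $\log_2n$ pairs. An occurrence is *usable* if it carries no game or Eve wins its game. The question is whether some valuation makes a usable occurrence true in every clause.

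Reductions are many-one. They run in polynomial time, or in logarithmic space for P-hardness.

**Theorem 2.3.** *Let $T$ be a nontrivial type. Then $\mathrm{NE}(T)$ is in PSPACE, and:*

1. *If $T$ is factor-Büchi, $\mathrm{NE}(T)$ is P-complete. Otherwise it is NP-hard.*
2. *If $T$ is tame and one-pair but not factor-Büchi, $\mathrm{NE}(T)$ is NP-complete.*
3. *If $T$ is tame and not one-pair, $\mathrm{NE}(T)$ is equivalent to StreettSAT.*
4. *If $T$ is not tame, and is live or acyclic, $\mathrm{NE}(T)$ is PSPACE-complete.*

*All these properties of $T$ are decidable from automata for the sets $\mathrm{val}^{-1}(v)$.*

We fix a nontrivial type for the rest of the paper.

## 3. Preliminary results

We use the following standard facts [PP04].

- Every nonempty ω-regular language contains a *lasso* $uw^\omega$.
- There is a morphism $h$ from $C^+$ to a finite semigroup such that $\mathrm{val}(u_0u_1\cdots)$ depends only on $h(u_0),h(u_1),\ldots$. The same then holds for each residual $q$, so we may write $q(e^\omega)$ for $e\in h(C^+)$.
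- By Ramsey's theorem, an infinite sequence of nonempty words can, after an initial part is dropped, be grouped into consecutive blocks with a common idempotent image under $h$.
- In a finite semigroup $S$, write $e\le_{\mathcal J}f$ if $e\in S^1fS^1$. Idempotents that are each below the other satisfy $e=ab$ and $f=ba$ for some $a,b\in S$.

### 3.1 Rich paths and registers

Given a graph $H$ and a vertex $z$, let $S_z$ be the semigroup of images under $h$ of the cycles at $z$. Cycles are nonempty and may repeat vertices.

**Lemma 3.1.** *All rich paths of a graph $H$ over $B_q$ have the same value under $q$. This value, written $q(H)$, is computable in polynomial time.*

*Proof.* A fair path has a suffix made of cycles at $z$ with a common idempotent image $e$. Prefixes over $B_q$ do not affect $q$, so the path has value $q(e^\omega)$. For the same reason, $\mathcal J$-equivalent idempotents $ab$ and $ba$ of $S_z$ give the same value.

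If the path is rich, every cycle at $z$ occurs inside a product of these cycles. Hence $e$ lies in the least $\mathcal J$-class of $S_z$, and any idempotent of that class gives the value. We compute $S_z$ by searching the product of $H$ with the fixed semigroup $h(C^+)$. ∎

A *register* consists of a residual $q$, a value $v$ and words $l_0,l_1,r_0,r_1\in B_q^+$ such that every word $x=l_{i_1}r_{j_1}l_{i_2}r_{j_2}\cdots$ satisfies:

- **(R1)** $q(x)=v$ if $i_k=j_k$ for all $k$;
- **(R2)** $v\not\le q(x)$ if $(i_k,j_k)=(0,1)$ for infinitely many $k$.

The word $l_i$ will write the bit $i$, and $r_j$ will claim that the stored bit is $j$.

**Lemma 3.2.** *An acyclic type is tame if and only if it has no register.*

*Proof.* Given a register, join two vertices by paths coloured $l_0,l_1$ in one direction and $r_0,r_1$ in the other. The fair path $(l_0r_0l_1r_1)^\omega$ has value $v$, and (R2) applies to a rich path. So the type is not tame.

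Conversely, suppose that a fair path $\pi$ of a graph $H$ over $B_q$ has $q(\pi)\not\le q(H)$. Fix a vertex $z$. Call an idempotent $e\in S_z$ *bad* if $q(e^\omega)\not\le q(H)$ and $e$ is the image of a cycle at $z$ containing every edge. The path $\pi$ provides a bad idempotent. Choose a $\mathcal J$-minimal one, $e$, together with such a cycle $U$, and let $v=q(e^\omega)$.

Say that a finite path *fits* $f\in S_z$ if it is a factor of a cycle at $z$ with image $f$. Every edge fits $e$. Some path does not, since otherwise $e$ would lie in the least $\mathcal J$-class and $v$ would equal $q(H)$. Let $t$ be a shortest path that does not fit $e$, and write $t=t_1t_2$ with both parts nonempty.

Both parts fit $e$. So there are cycles $l_0r_0$ and $l_1r_1$ at $z$, of image $e$, such that $l_0$ ends with $t_1$ and $r_1$ begins with $t_2$. Replace each $l_i$ by $Ul_i$ and each $r_i$ by $r_iU$. Both paths $l_i$ lead from $z$ to the last vertex of $t_1$, and both paths $r_j$ lead back. Thus every $l_ir_j$ is a cycle at $z$, and (R1) holds.

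Now let $x$ have infinitely many blocks $l_0r_1$. From some point on, group its blocks into cycles that have a common idempotent image $f$ and each contain $l_0r_1$. These cycles begin with $U$, so they contain every edge and $f\le_{\mathcal J}e$. The path $t$ fits $f$ but not $e$, so $e\not\le_{\mathcal J}f$. By minimality $f$ is not bad, and therefore $q(x)=q(f^\omega)\le q(H)$. Since $v\not\le q(H)$, this proves (R2). ∎

**Example 3.3.** Consider $\mathrm{Inf}\,aa\Rightarrow\mathrm{Inf}\,bb$. If a third letter $c$ is available, take one vertex with loops $a$ and $c$. The fair path $(ac)^\omega$ wins and rich paths lose, so the type is not tame.

Over $\{a,b,\square\}$ it is tame. Suppose that the rich paths of $H$ lose, so that $H$ has a path in $a\square^*a$ and none in $b\square^*b$. A winning fair path would eventually alternate $a$ and $b$. Along that suffix, mark each vertex with the last nonblank letter read on arriving there. No vertex gets both marks, as it would lie on a path in $b\square^*b$. By fairness, blank edges preserve the mark and $a$-edges change it from $b$ to $a$. This excludes $a\square^*a$, a contradiction.

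### 3.2 Factor-Büchi types

**Lemma 3.4.** *A type is factor-Büchi if and only if it is prefix-independent and*
$$\mathrm{val}(u^\omega)\le\mathrm{val}((uw)^\omega)\quad\text{for all }u\in C^+,\ w\in C^*\text{ with }h(u)\text{ idempotent}.\tag{1}$$
*Such a type is one-pair and tame, and $\mathrm{val}(\pi)\le\mathrm{val}(H)$ for every infinite path $\pi$ of a graph $H$ over $C$.*

*Proof.* Let the type be factor-Büchi. The sets $D_v$ are prefix-independent and determine $\mathrm{val}$, so the type is prefix-independent.

Let $v=\mathrm{val}((uw)^\omega)$ with $h(u)$ idempotent. Then $(u^nw)^\omega$ has value $v$ for all $n\ge1$. So no $u^n$ has a factor in $K_v$, and (1) follows. Similarly, for $v=\mathrm{val}(H)$, no finite path of $H$ is coloured in $K_v$, which gives $\mathrm{val}(\pi)\le v$ and tameness.

To recognise $D_v$, run a deterministic automaton for $C^*K_v$, restart it whenever it accepts, and require finitely many restarts. This is a co-Büchi condition, so the type is one-pair.

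Conversely, assume prefix-independence and (1). The language
$$K_v=\{u\mid h(u)\text{ is idempotent and }\mathrm{val}(u^\omega)\not\le v\}$$
is regular. Write $x=x_0x_1\cdots$, where $x_1,x_2,\ldots$ have a common idempotent image. If $\mathrm{val}(x)\not\le v$, all these blocks belong to $K_v$. If $x\in(C^*K_v)^\omega$, some product $x_1\cdots x_n$ equals $pus$ with $u\in K_v$. Then $\mathrm{val}(x)=\mathrm{val}((usp)^\omega)\ge\mathrm{val}(u^\omega)$, so $\mathrm{val}(x)\not\le v$. ∎

### 3.3 One-pair types and decidability

By Wagner's theorem [Wag79], the language of a deterministic Muller automaton has no deterministic one-pair Rabin automaton exactly when there are reachable loops $L_1\subset L_2\subset L_3$ with $L_1,L_3$ accepting and $L_2$ rejecting. Take a word $p$ leading to a state of $L_1$, and words $u_i$ that return to this state and visit exactly $L_i$. So if the type is not one-pair, there are $v$ and nonempty words $p,u_1,u_2,u_3$ such that
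$$p\,u_{i_1}u_{i_2}\cdots\in D_v\iff\limsup_k i_k\ne2.\tag{2}$$

The decidability claim of Theorem 2.3 now follows. Residuals and their images are computable. Wagner's criterion and (1) are finite checks. Conditions (R1) and (R2) are inclusions of ω-regular languages and depend only on $q$, $v$ and the images of the four words under $h$, so there are finitely many candidates to test.

### 3.4 The complexity of StreettSAT

**Proposition 3.5.** *StreettSAT is NP-hard and lies in $\mathsf P^{\mathsf{NP}}_\parallel\cap\mathsf{NTIME}(n^{O(\log\log n)})$. If it is in NP, or if it is coNP-hard, then unsatisfiability of 3-CNF formulas with $n$ variables is decidable in nondeterministic time $2^{O(n/\log n)}$.*

*Proof.* Instances without games are instances of SAT. One round of parallel NP queries solves the games, and one more query solves the formula. Two rounds can be replaced by one [BH91]. Alternatively, we can solve the games in time $n^{O(\log\log n)}$ and guess a valuation. This also proves the claim about coNP-hardness.

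For membership in NP, we adapt the reduction of [CPPST24]. Split the $n\ge4$ variables of a 3-CNF formula $\varphi$ into $\lceil n/d\rceil$ blocks of $d=\lfloor\frac12\log_2n\rfloor$ variables, adding unused variables if needed. Introduce an item $X_j$ for each block, and items $Y_0,\ldots,Y_{2^d}$. There are $k=O(n/\log n)$ items. Consider the following constraints on a linear order of the items:

- $Y_i<Y_{i+1}$, for each $i<2^d$;
- for each clause, the disjunction of $(Y_i<X_j)\wedge(X_j<Y_{i+1})$ over all $(i,j)$ such that the $i$-th valuation of block $j$ satisfies the clause.

Each $X_j$ lies in at most one gap between the $Y_i$. So the constraints are satisfiable exactly when $\varphi$ is.

In each round of a game, Eve picks a constraint, Adam picks one of its disjuncts, and Eve picks an atom of that disjunct. For each item $J$, let $R_J$ contain the atoms of the form $I<J$, and $G_J$ those of the form $J<I$.

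Given a satisfying order, Adam picks true disjuncts. The largest item in an atom seen infinitely often then violates its pair. Conversely, suppose that Adam has a positional winning strategy. The atoms of his chosen disjuncts contain no cycle, since Eve would win by going round it. Hence they extend to a satisfying order.

So Eve wins exactly when $\varphi$ is unsatisfiable. Attach this game to the only literal of a one-clause formula and pad the instance to length at least $2^k$. The result has length $2^{O(n/\log n)}$, which proves the claim. ∎

Suppose that unsatisfiability has no nondeterministic $2^{o(n)}$ algorithm, a hypothesis in the spirit of [CGIMPS16]. Then $\mathsf P\ne\mathsf{NP}$, and StreettSAT is neither in NP nor PSPACE-hard. The four degrees of Table 1 are therefore distinct.

## 4. The suspect game for a fixed type

### 4.1 Outcomes of equilibria

The next two lemmas specialise [BBMU15, Section 4]. Let $\mathrm{Susp}((s,t),m)$ be the set of players who can obtain the successor $t$ from $s$ while the others follow $m$.

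A *query* is a tuple $(t,P,(q_A,v_A)_{A\in P})$, where $q_A\in Q$, $v_A\in V$, and $P=\mathrm{Susp}((s,t),m)$ for some $s,m$ with $\mathrm{Tab}(s,m)\ne t$. It is *positive* if some strategy profile from $t$ has the following property: for each $A\in P$, every play $\rho$ from $t$ compatible with the strategies of the players other than $A$ satisfies $q_A(c_A(\rho))\le v_A$.

Let $\mathbf q\in Q^{\mathrm{Agt}}$ and $\mathbf v\in V^{\mathrm{Agt}}$. An edge $(s,s')$ is *safe for $(\mathbf q,\mathbf v)$* if there is a move $m$ with $\mathrm{Tab}(s,m)=s'$ such that, for every $t\ne s'$, the query given by $t$, $\mathrm{Susp}((s,t),m)$, $\mathbf q$ and $\mathbf v$ is positive. Increasing $\mathbf v$ preserves safety.

**Lemma 4.1.** *Let $\rho=s_0s_1\cdots$ have the vector of values $\mathbf v$, and let $\mathbf q^i$ be the vector of residuals after $s_0\cdots s_i$. Then $\rho$ is an equilibrium outcome if and only if each $(s_i,s_{i+1})$ is safe for $(\mathbf q^i,\mathbf v)$.*

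*Proof.* Given an equilibrium, take its move after $s_0\cdots s_i$. Its continuation after $s_0\cdots s_it$ shows that the query for $t$ is positive.

Conversely, play the moves given by safety along $\rho$. At the first departure from $\rho$, switch to a profile witnessing the corresponding query. A player who caused that departure alone is a suspect, so she obtains a value at most $v_A$. ∎

### 4.2 Size of the queries

**Lemma 4.2.** *There are $N^{O(1)}$ queries. Each reduces in polynomial time to deciding whether Eve wins a Streett game with $O(\log N)$ pairs. For a one-pair type, each can be answered in polynomial time.*

*Proof.* If $\mathrm{Tab}(s,m)\ne t$, every suspect has at least two actions at $s$. Thus $2^{|P|}\le N$, and there are at most $N^2(|Q||V|)^{\log_2N}$ queries.

The suspect game starts at $(t,P)$. At $(s,P')$, Eve picks a move $m$ and Adam picks a successor state $s'$. The game continues at $(s',P'\cap\mathrm{Susp}((s,s'),m))$. Eve's strategies are the strategy profiles. A player of $P$ stays in the set forever exactly when the play is compatible with the strategies of the others. Eve must ensure $q_A(c_A(\rho))\le v_A$ for every such player.

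Take the product with a deterministic parity automaton for each of these $|P|$ conditions. The automata come from a fixed finite list, so the product has size $N^{O(1)}$. Each contributes a bounded number of Streett pairs, whose first components we restrict to positions where the player is still a suspect.

For a one-pair type, use the one-pair automaton for $D_{v_A}$ with a suitable initial state. Eve's objective is then a conjunction of Büchi conditions and one co-Büchi condition. A counter cycling through the Büchi conditions gives a parity game with three priorities, which is solvable in polynomial time. ∎

### 4.3 Encoding conditions on plays by exits

All our reductions use the following construction. The game has a *main graph*, whose branching is controlled by a player $O$. She sees only blanks, so she is indifferent between all plays. Parallel edges are subdivided.

To make a player *read* a word $u$ at some place, we insert a chain of states coloured by $u$ for her and by blanks for everyone else. To make her read a lasso $uw^\omega$ at the end, we let her read $u$ once and then $w$ on a final cycle. Unspecified colours are blank, and players have one action unless stated otherwise.

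An *exit* for a set $P$ of players is a state of the main graph where each of them picks a bit. If the sum is even, the play continues. Otherwise it enters a *side arena*, which it never leaves. The *simple exit* $(A,x)$ has $P=\{A\}$, and in its side arena $A$ reads the lasso $x$.

Fix lassos $x^-,x^+$ with $\mathrm{val}(x^+)\not\le\mathrm{val}(x^-)$, and add two players $Z_1,Z_2$. At the entrance of each side arena, they play matching pennies to choose between two copies of it. In the first copy $Z_1$ reads $x^-$ and $Z_2$ reads $x^+$. In the second these words are exchanged. They read the prefix of their lasso on entry, and its period after every state of the original side arena.

An exit passed by a play is *harmless* if the query for its entrance, with the current residuals and the values of that play, is positive.

**Lemma 4.3.** *The equilibrium outcomes are the plays of the main graph along which each exit is harmless whenever it is passed. A simple exit $(A,x)$, passed by $\rho$ after $A$ has read $u$, is harmless if and only if $\mathrm{val}(ux)\le\mathrm{val}(c_A(\rho))$.*

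*Proof.* If an outcome enters a side arena, one of $Z_1,Z_2$ reads $x^-$. By changing her penny she would read $x^+$, so the profile is not an equilibrium. For plays of the main graph, apply Lemma 4.1. Apart from exits, the only possible suspect is $O$, who is indifferent. The last claim follows from the definition of a positive query. ∎

## 5. Tame types

This section proves items 1–3 of Theorem 2.3.

### 5.1 Short witnesses

A *witness* consists of a strongly connected subgraph $H$ of the arena, with at least one edge, and a path $\pi$ from $s_0$ to a vertex of $H$. For player $A$, we colour an edge $(s,s')$ of $H$ by $c_A(s')$. Let $\mathbf q$ be the vector of residuals after $\pi$. We require that:

- for each $A$, the graph $H$ is over $B_{q_A}$, so that $v_A=q_A(H)$ is defined;
- each edge of $\pi$ is safe for the residuals at its source and for $\mathbf v$;
- each edge of $H$ is safe for $(\mathbf q,\mathbf v)$.

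**Lemma 5.1.** *A game with a witness has an equilibrium. If the type is tame, a game with an equilibrium has a witness with $|\pi|\le|\mathrm{Stat}||\mathrm{Agt}||Q|$.*

*Proof.* Given a witness, follow $\pi$ and then a rich path of $H$. This play has values $\mathbf v$, and Lemma 4.1 applies.

Conversely, let $\rho$ be an equilibrium outcome. By acyclicity, each player's residual changes at most $|Q|-1$ times. So at most $|\mathrm{Agt}||Q|$ vectors of residuals occur. Let $\mathbf q$ be the last one, and let $H$ consist of the edges taken infinitely often. Choose a prefix $\pi$ after which the vector stays $\mathbf q$ and the play stays in $H$.

The remaining suffix is fair in $H$. By tameness, each player's value on $\rho$ is at most $q_A(H)$. Safety is preserved when values increase, so $(\pi,H)$ is a witness. Finally, remove from $\pi$ the segments between repetitions of the same state with the same vector of residuals. ∎

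### 5.2 Algorithms

**Proposition 5.2.** *If $T$ is tame, $\mathrm{NE}(T)$ reduces to StreettSAT. If it is also one-pair, $\mathrm{NE}(T)$ is in NP. If it is factor-Büchi, $\mathrm{NE}(T)$ is in P.*

*Proof.* Given the answers to all queries, a short witness can be checked in polynomial time by Lemma 3.1. With Lemma 4.2, this gives the NP bound.

In general, introduce a variable $g_j$ claiming that query $j$ is positive. The Cook–Levin construction gives a CNF formula expressing that a short witness passes the check with the claimed answers. Add the clauses $\neg g_j\vee g_j$, attaching the Streett game of query $j$ to the second occurrence. These clauses allow only true claims. The check is monotone in the answers, so the instance is positive exactly when a short witness exists. Polynomial padding ensures the bound on the number of pairs.

Now let $T$ be factor-Büchi. There is only one residual, which we omit. Write $\mathbf v(H)$ for the vector of values of a rich path of $H$. Starting with all edges of the arena, repeat the following steps until nothing changes.

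1. Delete the edges that do not lie inside a strongly connected component.
2. In each component $H$ with an edge, delete the edges that are not safe for $\mathbf v(H)$.

Accept if some remaining component $H$ with an edge is reachable from $s_0$, in the original arena, by edges safe for $\mathbf v(H)$. This takes polynomial time, and acceptance provides a witness.

Conversely, let $(\pi,H_0)$ be a witness. By Lemma 3.4, $H_0\subseteq H$ implies $\mathbf v(H_0)\le\mathbf v(H)$. Hence no edge of $H_0$ is ever deleted, and $\pi$ makes the algorithm accept the final component containing $H_0$. ∎

### 5.3 Hardness

**Proposition 5.3.** *$\mathrm{NE}(T)$ is P-hard. If $T$ is not factor-Büchi, $\mathrm{NE}(T)$ is NP-hard. If $T$ is not one-pair, StreettSAT reduces to $\mathrm{NE}(T)$.*

This proposition does not assume tameness.

*Proof.* For P-hardness, take a monotone circuit with given inputs. The main graph has one exit for a player $A$, after which she reads $x^-$. The side arena is the circuit, entered at its output, with $A$ controlling the OR gates and $O$ the AND gates. Player $A$ reads $x^+$ at true inputs and $x^-$ at false ones. The exit is harmless exactly when the circuit evaluates to false.

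Next, suppose that $T$ is not factor-Büchi, and take a CNF formula with nonempty clauses. In a *round* of the main graph, $O$ goes through the clauses in order and selects one literal occurrence in each. A *conflict* is a pair $(\alpha,\alpha')$ of complementary occurrences, with $\alpha$ in an earlier clause. The formula is satisfiable exactly when some selection contains no conflict. We introduce a player $A$ for each conflict. Lemma 3.4 leaves two cases.

*The type is not prefix-independent.* There are a letter $a$ and a lasso $x$ with $\mathrm{val}(ax)\ne\mathrm{val}(x)$. Write $\{a,\square\}=\{a_0,a_1\}$ so that $\mathrm{val}(a_1x)\not\le\mathrm{val}(a_0x)$. The main graph has a single round. Player $A$ has the exit $(A,a_1x)$ at $\alpha$. She reads $a_0$ at $\alpha'$, reads $a_1$ at the other occurrences of that clause, and reads $x$ at the end. She prevents an equilibrium exactly when both $\alpha$ and $\alpha'$ are selected.

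*The type is prefix-independent and (1) fails for $u,w$.* The main graph repeats rounds forever. Player $A$ has the exit $(A,u^\omega)$ at $\alpha$. She reads $u$ at the start of each round and $w$ at $\alpha'$. If $\alpha'$ is never selected, her value is $\mathrm{val}(u^\omega)$, so repeating a conflict-free selection gives an equilibrium outcome.

If $\alpha'$ is selected infinitely often, her value is $\mathrm{val}((uw)^\omega)$, because $h(u)$ is idempotent. An equilibrium outcome then cannot pass $\alpha$. So choosing in each clause an occurrence visited infinitely often gives a conflict-free selection. This proves NP-hardness in both cases.

Finally, suppose that $T$ is not one-pair. It is then not factor-Büchi, so one of the two constructions applies. Take $v,p,u_1,u_2,u_3$ as in (2). Consider an occurrence carrying a Streett game with pairs $(R_i,G_i)_{1\le i\le k}$. We may assume that $k\ge1$ and that Adam's vertices have two outgoing edges.

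Put at this occurrence an exit for fresh players $A_1,\ldots,A_k$, and give them value $v$ on every play of the main graph. In the first construction they read a lasso of value $v$ at the end. In the second they read its period in every round.

The side arena is the Streett game. Player $O$ controls Eve's vertices. At Adam's vertices each $A_i$ picks a bit, and the parity of the sum selects the edge. Player $A_i$ reads $p$ on entry. She then reads $u_3$ at vertices of $G_i$, $u_2$ at vertices of $R_i\setminus G_i$, and $u_1$ elsewhere. By (2), her value is at most $v$ exactly when pair $i$ is satisfied.

If Eve wins, $O$ can follow a winning strategy, so the exit is harmless. Otherwise, every strategy of $O$ allows a play violating some pair $i$. Whatever the strategies of the others, $A_i$ can produce that play alone by adjusting her bits. Hence the exit is harmless exactly when the occurrence is usable, and the game has an equilibrium exactly when there is a conflict-free selection of usable occurrences.

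Each state controlled by these players has $2^k$ moves, which is at most the length of the instance. The reduction is therefore polynomial. ∎

**Remark 5.4.** The intermediate degree needs deviations with many suspects. On games where their number is bounded, for instance when states record the last move, the games of Lemma 4.2 have boundedly many pairs. The problem is then in NP for every tame type.

## 6. Types that are not tame

We complete the proof of Theorem 2.3 with the following result.

**Proposition 6.1.** *$\mathrm{NE}(T)$ is in PSPACE. It is PSPACE-hard if $T$ is acyclic but not tame, or live but not acyclic.*

### 6.1 Algorithm

Answer all queries in polynomial space, using Lemma 4.2, and enumerate the vectors $\mathbf v$. For each one, form the product of the arena, the players' residuals and Büchi automata for the languages $\mathrm{val}^{-1}(v_A)$, keeping only safe edges. By Lemma 4.1, this generalised Büchi automaton is nonempty exactly when there is an equilibrium with values $\mathbf v$. Its states have polynomial size, so nonemptiness can be checked on the fly in polynomial space.

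### 6.2 Boolean programs

A *program* is a finite directed multigraph with nodes init and fin, where fin is the only node without outgoing edges. Each edge carries an instruction $\beta\colon i\to j$, which tests that the bit $\beta$ contains $i$ and then writes $j$. Along any path, a bit contains the value last written to it, or its initial value. An *error* is a failed test, and an *execution* is a path without errors.

A program *accepts* if it has an execution from init to fin with all bits initially 0. Acceptance is PSPACE-hard even under these two conditions:

- **(P1)** there is no infinite execution, from any node and any initial contents;
- **(P2)** every path from init to fin writes every bit, and writes 0 to it last.

Indeed, simulate a linear-space machine with a binary tape, keeping its state and head position in the node. Before each step, increment a binary counter of sufficient polynomial length. On overflow or rejection, go to a node whose only edge is a loop $\beta\colon0\to1$. On acceptance, reset all bits and go to fin.

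In both reductions, the main graph is built on such a program, and $\oplus$ denotes addition modulo 2.

### 6.3 Hardness for acyclic types

Lemma 3.2 provides a register $(q,v,l_0,l_1,r_0,r_1)$. Let $p$ be a word with residual $q$. Add an edge from fin back to init. For each bit $\beta$ and each $b\in\{0,1\}$, introduce a player $A_{\beta,b}$.

Before the program starts, she passes the exit $(A_{\beta,b},p(l_0r_0)^\omega)$ and then reads $p\,l_b$. At each instruction $\beta\colon i\to j$, she reads $r_{i\oplus b}\,l_{j\oplus b}$. By Lemma 4.3, a play of the main graph is an equilibrium outcome exactly when all these players have value at least $v$.

If the program accepts, repeat an accepting execution forever. By (P2), this makes no error and touches every bit infinitely often. Each $A_{\beta,b}$ reads $p$ followed by blocks $l_ir_i$, and has value $v$ by (R1).

Conversely, take an equilibrium outcome. An error on $\beta$ while it contains $b$ makes $A_{\beta,b}$ read the block $l_0r_1$. By (R2), there are only finitely many errors. By (P1), the error-free suffix returns to init infinitely often. Take two consecutive complete rounds in it. The first leaves all bits at 0 by (P2), so the second is an accepting execution.

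### 6.4 Hardness for live types

Let $q_0\ne q_1$ be residuals reachable from each other. Choose a word $p$ with residual $q_0$, and words $w_{i,j}$ with $q_i\cdot w_{i,j}=q_j$. We may number the residuals so that some lasso $y$ has $q_1(y)\not\le q_0(y)$.

Call two infinite words equivalent if every residual gives them the same value. There are finitely many classes, all ω-regular. Let $X$ be a finite set of lassos that contains $y$ and meets every class.

The program is run once. For each bit $\beta$, each $b\in\{0,1\}$ and each $x\in X$, introduce a player $A_{\beta,b,x}$. She reads $p\,w_{0,b}$ at the start, $w_{i\oplus b,j\oplus b}$ at each instruction $\beta\colon i\to j$, then $w_{b,0}$ at fin, and finally $x$. There are three kinds of exits:

1. $(A_{\beta,b,x},px)$, before she reads anything;
2. $(A_{\beta,i,y},y)$, just before each instruction $\beta\colon i\to j$;
3. $(A_{\beta,b,x},x')$ for each $x'\in X$ with $q_0(x')=q_0(x)$, just before she reads $x$.

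One more player forces termination. Take values $v\not\le v'$ and a lasso $p'u^\omega$ of value $v'$. After extending $p'$ by a power of $u$ and replacing $u$ by a power, we may assume that $p'$ and $p'u$ have the same residual. Liveness gives a lasso $y'$ with $\mathrm{val}(p'y')=v$. This player first has a simple exit with the word $p'y'$. She then reads $p'$, reads $u$ at every instruction, and reads $y'$ at the end. Her exit is harmless exactly when the play reaches fin.

Along an accepting execution, the residual of $A_{\beta,b,x}$ is $q_{i\oplus b}$ whenever $\beta$ contains $i$. Her final value is $q_0(x)$, and all exits are harmless. So there is an equilibrium.

Conversely, take an equilibrium outcome. It reaches fin. Fix $\beta$ and $b$, and let $q$ be the common residual of the players $A_{\beta,b,x}$ just before they read their final lassos. We show that $q=q_0$.

Exits of the first kind give $q_0(x)\le q(x)$ for all $x\in X$. Exits of the third kind show that $q_0(x)=q_0(x')$ implies $q(x)=q(x')$. Since $X$ meets every class and $q_0$ is onto, we have $q=g\circ q_0$ for a map $g\colon V\to V$ with $v\le g(v)$ for all $v$. The residual $q$ is onto as well, so $g$ is a permutation. Each of its cycles satisfies $v\le g(v)\le\cdots\le v$, so $g$ is the identity.

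In particular, every player $A_{\beta,b,y}$ has value $q_0(y)$. Suppose that the play has an error, and let $\beta\colon i\to j$ be the first one. At that point $A_{\beta,i,y}$ has residual $q_1$, and her exit gives $q_1(y)\not\le q_0(y)$. This contradicts Lemma 4.3. Hence the play follows an accepting execution, which proves Proposition 6.1. ∎

## 7. Conclusion

**Summary of the results.** For fixed types, the polynomial-time bound of [BBMU15] extends exactly to the factor-Büchi types, unless $\mathsf P=\mathsf{NP}$. Among live or acyclic types, the NP bound extends exactly to the tame one-pair types, under the hypothesis of Section 3.4. Under the same hypothesis, the $\mathsf P^{\mathsf{NP}}_\parallel$-hardness of parity objectives needs unboundedly many priorities, although three priorities already take the problem out of NP.

**Discussion of the hypotheses.** Our upper bounds use the explicit transition table. Our NP, StreettSAT and PSPACE lower bounds use the blank and unboundedly many players. We have not treated payoff constraints or types that grow with the input.

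For types that are neither live nor acyclic, we have shown NP-hardness and membership in PSPACE, but we have no complete classification. Item 4 of Theorem 2.3 does not extend to them unless $\mathsf{NP}=\mathsf{PSPACE}$. To see this, let a player lose exactly when she sees a $\#$ and her first $\#$ follows an odd number of $a$'s. This type is one-pair, and neither live nor acyclic.

In an equilibrium outcome, take the first completed cycle on which nobody sees her first $\#$, and repeat it forever. Players who have already seen $\#$ keep their values and residuals, and all others win. By Lemma 4.1, this is an equilibrium outcome, given by a lasso of polynomial length, so the problem is in NP. Locating the boundary between NP and PSPACE for such types remains open.
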